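# Limits of the Horn Reduction for Relational Features with Several Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every predicate has one input/output mode, the relational features inside a set of atoms are described by a small Horn formula. I ask how far this reduction extends when predicates have several modes. If the modes of one predicate violate the delta-matroid exchange axiom, then after a few single-mode predicates are added, Horn formulas for some sets of $N$ atoms need size $2^{N^{1/11}}$. The bound is unconditional and allows auxiliary variables. Conversely, the axiom yields polynomial Horn formulas for three classes of templates: hierarchical ones, those with at most two modes per predicate, and those whose mode sets are convex. Within these classes the limit of the reduction is thus exact. For formulas without auxiliary variables I determine the corresponding limit for all mode sets.

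## 1 Introduction

Consider two features of a train:

```
hasCar(C),tare(C,T),cargo(C,W),sum(T,W,G),heavy(G)
hasCar(C),tare(C,T),gross(C,G),sum(T,W,G),heavy(W)
```

The first uses `sum` to add and the second uses it to subtract. In each, every variable is both an input and an output, provided that `sum` may be used in more than one mode. Mode languages such as that of Progol [11] permit this.

Železný [14, Lemma 2] showed that the features contained in a given set of atoms, the *bottom set*, correspond to the solutions of a small set of Horn clauses. His argument needs every argument place to have a fixed role, and a footnote suggests declaring each predicate only once. I study whether any Horn reduction, however designed, survives when this restriction is lifted.

**Definition 1.** *A* template *$\tau$ is a finite set of predicate symbols. A symbol of arity $k\ge1$ has a type for each argument and a non-empty* mode set *$M\subseteq\{+,-\}^k$, where $+$ means input and $-$ means output. An* expression *is a finite set of atoms whose arguments are variables, each variable occurring with one type only. A* place *is an atom together with an argument number. A* moding *selects a mode for every atom, and so a sign for every place. It is* proper *if every variable receives both signs. A* feature *is a non-empty expression that has a proper moding.*

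With one mode per symbol these are the features of [14].¹ As there, $\tau$ is *hierarchical* if its types have a strict partial order in which, for every mode of every symbol, the input types precede the output types. The template is fixed throughout, and constants may depend on it.

**Definition 2.** *Let $\perp$ be an expression, with a propositional variable $P_a$ for each $a\in\perp$. For $e\subseteq\perp$, let $\xi_e$ make $P_a$ false iff $a\in e$. A* Horn encoding *of $\perp$ is a set of Horn clauses, possibly with auxiliary variables, such that $\xi_e$ extends to a satisfying assignment iff $e$ is a feature. Its* size *is its number of literal occurrences.*

Some encoding always exists. Indeed, the union of two features is a feature: keep the moding of the first and use the second on the remaining atoms. The assignments representing features are therefore closed under conjunction, and only the size of the encoding is at issue.

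An encoding computable in polynomial time lets one find a feature in $\perp$. By fixing the $P_a$ one at a time, it also lets one list all subsets that are features with polynomial delay.²

For a mode $x$, write $x^i$ and $x^{ij}$ for $x$ with the indicated signs reversed.

**Definition 3.** *A mode set $M$ has the* exchange property *if, whenever $x,y\in M$ and $x_i\ne y_i$, either $x^i\in M$ or $x^{ij}\in M$ for some $j\ne i$ with $x_j\neq y_j$. It is* convex *if it contains every sign vector whose set of outputs lies, under inclusion, between those of two members. It is* narrow *if at most two arguments vary in sign. It is a* box *if it is a product of subsets of $\{+,-\}$.*

Sets with the exchange property are known as delta-matroids [3]. Convexity holds when no mode's outputs include those of another mode. It also holds when any output may be turned into an input.

*Example 1.* The modes $(+,+,-)$, $(+,-,+)$, $(-,+,+)$ of `sum` form a convex set with the exchange property. The modes $(+,+,-)$, $(-,-,+)$ of `append` form a convex set without it. Adding the modes obtained by turning outputs into inputs does not repair `append`.

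A template may have no features at all, so a lower bound needs some context for the predicate in question. Single-mode symbols will suffice.

**Definition 4.** *The* completion *$\tau^*$ adds to $\tau$ a new type $C$, the single-mode symbols* `hub`*$(-C,-C,-C)$ and* `link`*$(+C,+C)$, and, for each type $T$ of $\tau$, the single-mode symbols* `get`*$_T(+C,-T)$ and* `test`*$_T(+C,+T)$.*

If $\tau$ is hierarchical, so is $\tau^*$: put $C$ below all other types.

Section 2 shows that one failure of the exchange property forces encodings of size $2^{N^{1/11}}$ for $\tau^*$. Section 3 shows that there is no other obstacle in the three classes named in the abstract. Thus `sum` can be combined with any single-mode predicates, while `append` cannot.

Later work on feature construction [9, 10] gives algorithms and complexity results, chiefly for tree-like features. I know of no earlier bounds on Horn encodings of features with several modes. The closest results come from other areas.

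- Feder [4] identified the failure of the exchange property as a source of NP-hardness for Boolean constraints with two occurrences per variable; see also [5]. Lemma 2 below is his idea, and Theorem 3 uses his notion of a co-independent relation.
- Finding a feature when the modes are pairs of opposite vectors is a form of the NP-complete problem of recognizing non-L-matrices [7]. Features of `sum` resemble Kullmann's matching autarkies [8].
- Bessiere et al. [2] derive lower bounds on clause sets from monotone circuits, as I do. They show that no polynomial clause set lets unit propagation detect all failures of Hall's condition for AllDifferent. Theorem 2 nevertheless encodes a Hall-type condition. This is possible because a feature selects whole atoms rather than single edges of a bipartite graph.

¹ The notation of [14] can imitate several modes. List the symbol once per mode, with an extra input and an extra output of a type particular to that mode, and give each atom a fresh variable in both extra places. Hence my lower bounds also apply to the templates of [14] with repeated symbols, if a feature must be proper under some substitution.

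² The problem in [14] also imposes a bound $n$ on the number of atoms. Horn satisfiability yields an inclusion-minimal feature, which need not be a smallest one, and my positive results make no claim about $n$. The NP-hardness in Theorem 1 covers that version by taking $n=|\perp|$.

## 2 The Lower Bound Theorem

I begin by turning an encoding into a monotone circuit, that is, a circuit of binary AND and OR gates.

**Lemma 1.** *If $\perp$ has a Horn encoding $H$ of size $h$, then a monotone circuit of size $O(h^2)$ decides, from the indicator vector of $e\subseteq\perp$, whether $e$ contains a feature.*

*Proof.* The set $e$ contains a feature iff $H\cup\{P_a\mid a\notin e\}$ is satisfiable. Forward chaining stops within $h$ rounds, each of which is a monotone circuit of size $O(h)$. This computes unsatisfiability from the bits "$a\notin e$". Exchanging AND with OR, and $0$ with $1$, computes satisfiability from the bits "$a\in e$". □

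Next I extract a switch from a failure of the exchange property.

**Lemma 2.** *Let $M$ lack the exchange property. After renumbering the arguments, there are $x,y\in M$, differing on a set $D\supseteq\{1,2,3\}$, such that $y$ is the only member of $M$ that agrees with $y$ at argument $1$ and outside $D$.*

*Proof.* Choose a violation $(x,y,i)$ with $D$ as small as possible, and call this argument $i=1$. We have $|D|\ge3$, since otherwise $y$ itself would be the required exchange. If $y'\ne y$ in $M$ agreed with $y$ at $1$ and outside $D$, then $(x,y',1)$ would be a smaller violation. □

The next construction uses three terms.

- A *helper* is a `get` or `test` atom. Its first argument is its *control variable*.
- A *demand for sign $s$* is a variable with one helper giving it the opposite sign. It is *met* when some other place gives it $s$.
- An *idle* variable has two helpers, giving it both signs.

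**Lemma 3.** *Let a symbol $g$ of $\tau$ lack the exchange property. Let $\Phi(w,z)$ be a CNF in which the* input *variables $w$ occur only positively and at most one occurs in each clause. One can construct in polynomial time a $\tau^*$-expression $\perp$ with $O(|\Phi|)$ atoms, some labelled by input variables, with the following property. If $e_w$ is obtained by deleting the atoms labelled by false inputs, then $e_w$ contains a feature iff $\Phi(w,\cdot)$ is satisfiable.*

*Proof.* Take $x,y,D$ from Lemma 2. For each non-input variable of $\Phi$, number its occurrences $1,\dots,t$, the positive ones first. Introduce $g$-atoms $o_i,u_i,v_i$ for $1\le i\le t$, with arguments as follows.

1. The atoms $u_i$ and $v_i$ share, at argument 1, a demand for $y_1$.
2. For $i<t$, the atoms $v_i$ and $u_{i+1}$ share, at argument 2, a demand for $x_2$.
3. The atom $o_i$ shares, at argument 3, a demand for $x_3$ with $u_i$ if the occurrence is positive, and with $v_i$ otherwise.
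4. Each clause has a demand for $y_1$, held at argument 1 by the $o$-atoms of its occurrences. If the clause contains an input variable, an *optional* helper, labelled by that variable, gives the demand the sign $y_1$.
5. Each argument outside $D$ holds a fresh demand for the common sign of $x$ and $y$. Each remaining argument holds a fresh idle variable.

Number the non-optional helpers cyclically and give the $j$-th the control variable $C_j$. Add the atoms `hub`$(A_j,B_j,C_j)$ and `link`$(B_j,A_{j+1})$. Optional helpers use the control variable $A_1$. No variable occurs at two different argument numbers of $g$, so the types are respected.

(Sufficiency) Suppose $z$ satisfies $\Phi(w,\cdot)$. For a true variable, give mode $y$ to all its $v_i$ and its positive $o_i$. For a false variable, give mode $y$ to all its $u_i$ and its negative $o_i$. Give mode $x$ to every other $g$-atom. All demands are met, and all other variables have both signs. Thus $e_w$ itself is a feature.

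(Necessity) Let $f\subseteq e_w$ be a feature, and fix a proper moding. The feature cannot consist of $g$-atoms alone. Each $o_i$ shares its second argument with no other $g$-atom. One of $u_i,v_i$ shares its third argument with no other $g$-atom, and the other shares its first argument only with that one.

So $f$ has a variable of type $C$, and hence contains a hub, since only hubs output this type. The $j$-th hub forces the $j$-th link through $B_j$, and that link forces the next hub. Thus $f$ contains all hubs and, through the $C_j$, all non-optional helpers. Consequently every demand is met in $f$.

Call a $g$-atom *on* if it belongs to $f$ and has sign $y_1$ at argument 1. By item 5 and Lemma 2, such an atom has mode $y$. Therefore two atoms sharing a demand in item 2 or 3 are never both on. By item 1, at least one of $u_i,v_i$ is on.

If a positive $o_i$ is on, then $u_i$ is not, so $v_i$ is, so $u_{i+1}$ is not, and so forth. All $v_j$ with $j\ge i$ are then on, and no negative $o_j$ is on. Set a variable true iff one of its positive $o$-atoms is on. Every $o$-atom that is on now represents a true literal, and item 4 shows that every clause is satisfied. □

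The last ingredient is a theorem of Alon and Boppana [1]. For $\kappa=\lfloor\frac14(m/\log m)^{2/3}\rfloor$, monotone circuits detecting a $\kappa$-clique in an $m$-vertex graph have size $2^{\Omega((m/\log m)^{1/3})}$.

**Theorem 1.** *Let some mode set of $\tau$ lack the exchange property. Then there are arbitrarily large $\tau^*$-expressions $\perp$ all of whose Horn encodings have size at least $2^{|\perp|^{1/11}}$. Moreover, deciding whether a $\tau^*$-expression contains a feature is NP-complete.*

*Proof.* Take an input variable $w_{\{u,v\}}$ for each pair of vertices, and a variable $z_{i,v}$ for each $1\le i\le\kappa$ and each vertex $v$. Let $\Phi$ consist of the clauses

$$\bigvee_v z_{i,v},\qquad \neg z_{i,v}\vee\neg z_{j,v},\qquad \neg z_{i,u}\vee\neg z_{j,v}\vee w_{\{u,v\}}\qquad(i\ne j,\ u\ne v).$$

Then $\Phi(w,\cdot)$ is satisfiable iff the graph $w$ has a $\kappa$-clique. With $\kappa$ part of the instance, Lemma 3 gives NP-hardness. A subset together with a moding certifies membership in NP.

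Now take $\kappa$ as in [1], so that $|\perp|=O(\kappa^2m^2)=O(m^{10/3})$. In the circuit of Lemma 1, substitute for each labelled atom its label, and for every other atom the constant $1$. The result detects $\kappa$-cliques. Hence $\log h=\Omega((m/\log m)^{1/3})$, which exceeds $|\perp|^{1/11}=O(m^{10/33})$ for large $m$. □

*Example 2.* Theorem 1 applies to `append`. It also applies to a ternary symbol with the two modes $(+,+,+)$ and $(-,-,-)$, which either tests a triple or generates one. The completion of this template is hierarchical. Thus a single additional declaration can defeat every Horn reduction, even in the hierarchical setting of [14].

## 3 Encoding Existence and Auxiliary Variables

Theorem 1 raises two questions.

- When does the exchange property guarantee a polynomial encoding?
- When can the encoding avoid auxiliary variables, as that of [14] does?

Below, $\perp=\{a_1,\dots,a_N\}$ and $a(i)$ is the atom of place $i$. I write $i\sim j$ if $i$ and $j$ are distinct places holding the same variable. Two kinds of clauses will recur:

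$$\neg P_{a_1}\vee\dots\vee\neg P_{a_N},\qquad\quad \bigwedge_{j\sim i}P_{a(j)}\to P_{a(i)}\quad\text{for each place } i.\tag{1}$$

They say that $e$ is non-empty and that each of its variables occurs at least twice.

### 3.1 Convex Mode Sets

For an atom $a$, a sign $s$ and a set $X$ of variables, consider the places of $a$ that hold variables of $X$. Let $\rho_a^s(X)$ be the largest number of these places that have sign $s$ in a single mode.

**Lemma 4.** *Let all mode sets be convex and have the exchange property. Then each $\rho_a^s$ is monotone and submodular. Further, $e$ is a feature iff $\xi_e$ satisfies (1) and, for both signs $s$,*

$$\sum_{a\in e}\rho_a^s(X)\ge|X|\qquad\text{for all } X\subseteq Var(e).\tag{2}$$

*Proof.* The argument is standard for generalized matroids [13]. If an exchange reverses two equal signs, convexity allows reversing the first alone. So I may always assume that the second argument $j$ of an exchange, if there is one, has $x_j\ne x_i$.

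Call a set of arguments *independent* if some mode has sign $s$ on all of them. Fix a set $Z$ of arguments, and let the *trace* of a mode be the part of $Z$ where it has sign $s$. Let $x$ have an inclusion-maximal trace. Among the modes with a largest trace, let $y$ have the greatest overlap with the trace of $x$.

Suppose some $i$ lies in the trace of $x$ but not in that of $y$. An exchange from $y$ towards $x$ gains $i$ and loses at most one argument, which is outside the trace of $x$. This contradicts the choice of $y$. So the two traces coincide, and all maximal independent subsets of $Z$ have the same size. The independent sets therefore form a matroid. The number $\rho_a^s(X)$ is the rank of the arguments holding variables of $X$, which proves the first assertion.

Conditions (1) and (2) are clearly necessary. For sufficiency I use Rado's theorem [12]: a family of sets in a matroid has an independent transversal iff any $r$ of the sets together have rank at least $r$. Apply it to the direct sum of the matroids of the atoms, with one set of places for each variable. By (2), there is a moding $x$ giving every variable an output, and a moding $y$ giving every variable an input.

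Choose such an $x$ differing from $y$ in as few places as possible. Suppose a variable $v$ has only outputs under $x$. Take a place of $v$ that is an input under $y$, and exchange there towards $y$. This place becomes an input, and at most one other place changes, becoming an output. Since $v$ occurs at least twice, every variable keeps an output. The new moding is closer to $y$, a contradiction. Hence $x$ is proper. □

Condition (2) consists of exponentially many inequalities. I encode it by an ascending auction, in the spirit of Kelso and Crawford [6]. A variable that is supplied with too little of the sign $s$ raises its price. The allocation is not stored, only the prices, and these grow monotonically, so Horn clauses can derive them.

**Lemma 5.** *Under the assumptions of Lemma 4, one can construct in polynomial time, for each sign $s$, a set of Horn clauses such that $\xi_e$ extends to a satisfying assignment iff (2) holds.*

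*Proof.* Write $\rho_a=\rho_a^s$ and $n=|Var(\perp)|$, and let $k$ be the largest arity. Put

$$K=2knN,\qquad L=nK,\qquad \delta=1-\frac1{2n}.$$

A *price vector* $p$ assigns to each variable an integer from $0$ to $L$. Add to each price an independent uniform number from $\{0,\dots,K-1\}$. Sort the variables by decreasing result, breaking ties in a fixed order, and let $A_v$ be the set of variables preceding $v$. The *supply* from $a$ to $v$ is

$$\sigma_a(v,p)=\mathbb E\,[\rho_a(A_v\cup\{v\})-\rho_a(A_v)].$$

It depends only on the prices of the variables of $a$. It is a multiple of $K^{-k}$ in $[0,k]$ and is computable in polynomial time. It has three further properties.

(a) Raising a price other than $p_v$ does not increase $\sigma_a(v,p)$. This follows from submodularity.

(b) Raising $p_v$ by one increases $\sigma_a(v,p)$ by at most $k/K$. Indeed, the old and new distributions of the perturbed price share all but $1/K$ of their mass.

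(c) We have $\sum_{v\in X}\sigma_a(v,p)\le\rho_a(X)$. To see this, replace $A_v$ by $A_v\cap X$. No term decreases, and the new terms telescope to $\rho_a(X)$. Equality holds if all prices in $X$ exceed all prices in $Var(a)\setminus X$ by at least $K$, because the replacement then changes no term.

Let $\Gamma$ be the set of multiples of $K^{-k}$ in $[0,\delta)$. The auxiliary variable $Q_{v,t}$ will mean that the price of $v$ is at least $t$. The auxiliary variable $S_{v,t,i,c}$ will mean that, at price $t$, the selected atoms among $a_1,\dots,a_i$ supply at most $c$ to $v$. For all $v$, $0\le t<L$, $1\le i\le N$ and $c\in\Gamma$, take the clauses

$$Q_{v,0},\qquad Q_{v,t}\to S_{v,t,0,0},\qquad S_{v,t,N,c}\to Q_{v,t+1},\tag{3}$$

$$S_{v,t,i-1,c}\wedge P_{a_i}\to S_{v,t,i,c},\tag{4}$$

$$S_{v,t,i-1,c}\wedge\bigwedge_{u\in Var(a_i)\setminus\{v\}}Q_{u,q_u}\to S_{v,t,i,\,c+\sigma_{a_i}(v,q)},\tag{5}$$

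$$Q_{v,L}\to P_{a_i}\qquad\text{if } v\in Var(a_i).\tag{6}$$

In (5), $q$ ranges over the price vectors on $Var(a_i)\cup\{v\}$ with $q_v=t$ and $c+\sigma_{a_i}(v,q)\in\Gamma$. For fixed $k$ there are polynomially many clauses.

Fix $e$. Take the least model of (3)–(5) together with the facts $P_a$ for $a\notin e$. Let $p_v$ be the largest $t$ for which $Q_{v,t}$ holds, and put

$$\Sigma(v,t)=\sum_{a\in e}\sigma_a\bigl(v,\ p\text{ with }p_v\text{ replaced by }t\bigr).$$

By (a), the smallest total is derived by using (4) for absent atoms and (5), with the prices $p$, for the others. Hence, for $t<L$,

$$Q_{v,t+1}\text{ holds}\iff Q_{v,t}\text{ holds and }\Sigma(v,t)<\delta.\tag{7}$$

In view of (6), $\xi_e$ extends to a satisfying assignment iff all variables of $e$ have prices below $L$.

Suppose they do. By (7), $\Sigma(v,p_v)\ge\delta$ for each $v\in Var(e)$. For $X\subseteq Var(e)$, property (c) gives

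$$\sum_{a\in e}\rho_a(X)\ge\delta|X|>|X|-1.$$

The left side is an integer, so (2) holds.

Suppose instead that some variable of $e$ has price $L=nK$. The prices in $Var(e)$, together with $0$, take at most $n+1$ values. Two consecutive values therefore differ by at least $K$. Let $X$ be the non-empty set of variables of $e$ above this gap. For $v\in X$, (7) gives $\Sigma(v,p_v-1)<\delta$, and (b) then gives

$$\Sigma(v,p_v)<\delta+Nk/K=1.$$

By the equality case of (c), $\sum_{a\in e}\rho_a(X)=\sum_{v\in X}\Sigma(v,p_v)<|X|$. So (2) fails. □

**Theorem 2.** *If all mode sets of $\tau$ are convex and have the exchange property, then a Horn encoding of any $\tau$-expression can be constructed in polynomial time.*

*Proof.* Combine (1) with the clauses of Lemma 5 for both signs, using disjoint auxiliary variables, and apply Lemma 4. □

### 3.2 Narrow Mode Sets

A binary symbol with the modes $(+,+)$ and $(-,-)$ has the exchange property but is not convex. Narrow symbols of this kind need a different encoding.

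**Theorem 3.** *If all mode sets of $\tau$ are narrow, then a Horn encoding of any $\tau$-expression can be constructed in polynomial time.*

*Proof.* Let $\lambda,\mu,\nu$ range over signed places $(i,s)$, and let $\bar s$ be the sign opposite to $s$. The variable $I_{\lambda,\mu}$ will mean that $\lambda$ forces $\mu$. Take (1) and the following clauses.

1. The fact $I_{\lambda,\lambda}$, and the fact $I_{\lambda,\nu}$ whenever every mode of the atom of $\nu$ has $\nu$.
2. $I_{\lambda,\mu}\to I_{\lambda,\nu}$ whenever $\mu,\nu$ belong to one atom and every mode having $\mu$ has $\nu$.
3. $I_{\lambda,(j,s)}\to J_{\lambda,(j,s)}$ and $P_{a(j)}\to J_{\lambda,(j,s)}$, together with $\bigwedge_{j\sim i}J_{\lambda,(j,s)}\to I_{\lambda,(i,\bar s)}$.
4. $I_{(i,+),(i,-)}\wedge I_{(i,-),(i,+)}\to P_{a(i)}$.

Run forward chaining from the facts $P_a$, $a\notin e$.

First let $e$ be a feature, and let $\lambda$ hold in a proper moding. By induction, whenever $I_{\lambda,\mu}$ is derived for a place of $e$, $\mu$ holds in that moding too. So no $P_a$ with $a\in e$ is derived, and $\xi_e$ extends to a satisfying assignment.

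Now let $\xi_e$ satisfy (1) although $e$ is not a feature. I show that item 4 fires for a place of $e$. Split each atom into *factors*. Its varying places, if any, form one factor, and each other place forms its own. Consider the bipartite multigraph whose nodes are the factors and variables of $e$ and whose edges are the places. A signing of the edges *satisfies* a factor if it agrees there with a mode, and satisfies a variable if it gives it both signs. Some connected component $G$ has no signing that satisfies all its nodes.

Reversing any one edge at an unsatisfied node satisfies that node. For a variable this holds because its degree is at least two. For a factor with two places it holds because each place takes both signs. For a factor with one place it is immediate. Working inwards along a spanning tree, one can therefore satisfy all nodes of $G$ except a chosen root.

Suppose a cycle passes through a variable $v$ of degree at least three. Take a signing in which only $v$ is unsatisfied, and reverse the edges of the cycle in order, starting from $v$. Each step satisfies the node it leaves, and so must make the next node unsatisfied. But after the last step $v$ has both signs, a contradiction. As factors have degree at most two, $G$ is a tree or a single cycle.

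*Let $G$ be a tree.* Say that one side of an edge *permits* a sign if all nodes on that side can be satisfied with the edge so signed. Each side permits some sign, and the two sides permit no common sign. Thus they permit one sign each, and these are opposite.

By induction on the size of a side, if it permits $s$ at edge $i$, then $I_{\lambda,(i,s)}$ is derived for every $\lambda$. At a factor this is item 1 or 2. At a variable, the signs permitted beyond its other edges must all be $\bar s$, since otherwise $\bar s$ would be permitted at $i$; so item 3 applies. The two sides of any edge now give the premises of item 4.

*Let $G$ be a cycle.* Give an edge $i$ a sign $s$ and follow the cycle, deriving forced signs by items 2 and 3. Suppose some node left the next sign free. Then the remaining edges could be signed by going round from $i$ in the other direction, and all nodes would be satisfied. So every step is forced, and the last one forces $\bar s$ at $i$. This holds for both signs $s$, so item 4 fires. □

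The upper and lower bounds now meet.

**Theorem 4.** *Suppose that all mode sets of $\tau$ are convex, or that $\tau$ is hierarchical, or that each symbol has at most two modes.*

1. *If every mode set has the exchange property, then Horn encodings for $\tau$ and $\tau^*$ can be constructed in polynomial time.*
2. *Otherwise, Horn encodings for $\tau^*$ need size at least $2^{|\perp|^{1/11}}$ for arbitrarily large $\perp$, and deciding whether $\perp$ contains a feature is NP-complete.*

*In the hierarchical and two-mode cases, the first alternative holds iff all mode sets are narrow.*

*Proof.* Part 2 is Theorem 1. For convex mode sets, part 1 is Theorem 2. Narrow sets clearly have the exchange property. By Theorem 3, it remains to prove the converse in the other two cases.

If a symbol has two modes, an exchange from one must produce the other, so they differ in at most two arguments.

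In a hierarchical template, two arguments of a symbol cannot have signs $(+,-)$ in one mode and $(-,+)$ in another. The output sets of the symbol therefore form a chain. Suppose it has more than one mode, and let $x$ and $y$ be the least and the greatest. Take an argument that is an output only in $y$. An exchange from $x$ at this argument must produce $y$. Hence at most two arguments vary. □

I have not settled all templates whose mode sets have the exchange property. One remaining case combines `sum` with a binary symbol having the modes $(+,+)$ and $(-,-)$. That symbol can force two places to have equal signs. A polynomial-time construction for all remaining templates would therefore solve the two-occurrence constraint problem for every finite set of delta-matroids, which [5] achieves only for subclasses.

### 3.3 Encodings without Auxiliary Variables

The auxiliary variables in Theorems 2 and 3 cannot be avoided. Here the answer needs no restriction on the mode sets.

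**Theorem 5.** *If all mode sets of $\tau$ are boxes, then every $\tau^*$-expression has a Horn encoding of size $O(|\perp|^2)$ without auxiliary variables. Otherwise such encodings need $2^{\Omega(|\perp|)}$ clauses for arbitrarily large $\tau^*$-expressions $\perp$, even if non-Horn clauses are allowed.*

*Proof.* With boxes, the signs of different places are chosen independently. A variable can then receive both signs iff it occurs at least twice and, for each sign, one of its places admits that sign. So take (1) and, for every place $i$ and sign $s$, the clause $\bigwedge_j P_{a(j)}\to P_{a(i)}$. Here $j$ ranges over all places that hold the variable of $i$ and admit $s$. These additional clauses have the form used in [14].

Now let the mode set of $g$ not be a box. Then some minimal partial sign vector $w$ with no extension to a mode involves at least two arguments, say $1$ and $2$. In each $g$-atom below, put fresh demands for the signs of $w$ at the other arguments of $w$, and fresh idle variables at the arguments outside $w$. With these demands met, the atom can have $w_1$ at argument 1, or $w_2$ at argument 2, but not both.

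Take demands $V_0,\dots,V_m$ for $w_1$. For each $1\le i\le m$, construct two *strands*. A strand consists of two $g$-atoms and the helpers of their fresh variables. The two atoms hold $V_{i-1}$ and $V_i$, respectively, at argument 1, and share a fresh demand for $w_2$ at argument 2. All helpers use one control variable $A$, output by `hub`$(A,A,A)$. The resulting $\perp$ has $O(m)$ atoms.

A strand whose own demands are met can meet either $V_{i-1}$ or $V_i$, but not both. Consider the $2^m$ subsets obtained by deleting one strand for each $i$. None is a feature, because $m$ strands cannot meet $m+1$ demands.

The union of any two of these subsets is a feature. It has both strands for some $i$, and these meet $V_{i-1}$ and $V_i$. Earlier strands meet their left demands and later strands their right demands.

Finally, a clause falsified by both $\xi_e$ and $\xi_{e'}$ is also falsified by $\xi_{e\cup e'}$. Each of the $2^m$ subsets therefore needs a clause of its own. □
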